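\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\ve}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{The spectral region that no ALIF filter can avoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Local Iterative Filtering (ALIF) decomposes a signal by repeatedly subtracting a moving average, built from a fixed filter and a variable length. Barbarino and Cicone disproved a conjectured convergence criterion for this iteration, using a specially designed filter and a $3\times3$ iteration matrix of spectral radius about $1.0018$.

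We determine how far this counterexample can be pushed when the filter is prescribed and the length function is free. The answer is an explicit compact set $\Omega\subset\mathbb C$. For every filter, each point of $\Omega$ is a limit of eigenvalues of ALIF averaging operators with smooth, in general rapidly varying, length functions. Conversely, suitable smooth filters keep the spectrum in any given neighbourhood of $\Omega$, for all continuous length functions at once. For Riemann-integrable filters both statements pass to the ALIF matrices on fine grids. The infimum over all filters of the worst spectral radius of the iteration operator is therefore $\rho_*=\max_{\lambda\in\Omega}|1-\lambda|\ge1+e^{-2}$, and numerically $\rho_*\approx1.1741$. Since $\Omega$ contains a disc around the origin, no filter is stable for all length functions, even after damping or any other nonconstant polynomial modification of the step that preserves signals with zero moving average.
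\end{abstract}

\section{Introduction}

The Empirical Mode Decomposition of Huang et al.\ \cite{EMD} splits a nonstationary signal into oscillatory components by subtracting a local mean over and over. In Iterative Filtering (IF) \cite{LWZ} the local mean is a convolution, and the iteration converges whenever the filter has a nonnegative Fourier transform \cite{CLZ}. For IF, then, convergence is a matter of filter design: a good filter works for every length.

To follow components whose frequency changes in time, Cicone, Liu and Zhou \cite{CLZ} let the length of the filter depend on the point. They called the resulting method Adaptive Local Iterative Filtering (ALIF), and observed experimentally that oscillating lengths may cause divergence. Cicone and Wu \cite{CW} estimated the effect of finitely many ALIF steps on slowly modulated signals. Cicone, Garoni and Serra-Capizzano \cite{CGS} computed the spectral symbol $\kappa$ of the ALIF matrices $K_n$ and conjectured that $0\le\kappa\le2$ implies convergence. Barbarino and Cicone \cite{BC} refuted this with an example in which $n=3$ and $\rho(I-K_3)\approx1.0018$. Their filter is obtained by interpolating prescribed matrix entries, so the example says nothing about a filter chosen in advance, and they left open whether ALIF can be proved to converge at all. They later proposed two convergent variants \cite{BC2}, one based on $K_n^TK_n$ and one on resampling. A related instability is reported in statistics for iterated nearest neighbour smoothers \cite{CHM}.

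In this work we settle the question of filter design for ALIF with unrestricted continuous length functions. For every filter there are smooth length functions, constant outside an arbitrarily short interval, for which the spectral radius of the iteration operator exceeds any given number below an explicit constant $\rho_*\approx1.1741$. No larger constant has this property. Both facts follow from an exact description of the set $\Omega$ of eigenvalues that no filter can avoid. For Riemann-integrable filters they also hold for the matrices $K_n$, in the limit of fine grids. We put no bound on the slope of the length function, and we do not claim divergence for slowly varying lengths.

Two ingredients have precedents in other areas. Averages at widely separated scales imitate the conditional expectations of a martingale, a principle used by Madrid \cite{Mad} to compute the $L^p$ norm of the centered maximal operator. Here we need eigenvalues of nonnormal operators, for which a good test function is not enough. Convex sets invariant under an exponential map were used by Bencs, Buys and Peters \cite{BBP} to describe the zeros of independence polynomials of graphs of large degree. Our region is different, but its definition, the alternative in Step~3 of the proof of Theorem~\ref{thm:lower} and the parametrization \eqref{eq:r} are of the same kind as theirs.

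The paper is arranged in the following way. Section~\ref{sec:tools} collects two operator lemmata and introduces $\Omega$. Section~\ref{sec:ALIF} describes the method and states the main result. The lower bound is proved in Section~\ref{sec:lower} and the matching upper bound in Section~\ref{sec:upper}. The computation of $\Omega$ and a kernel estimate are postponed to Appendix~\ref{sec:app}.

\section{Spectral analysis tools}\label{sec:tools}

Operators act on the complex space $L^2(0,1)$. We write $\Lambda(X)$ for the spectrum and $\rho(X)$ for the spectral radius of an operator or matrix $X$. The symbol $\one$ denotes the constant function or vector $1$, and $\Pi_S$ denotes multiplication by the indicator function of a set $S$.

By the polar decomposition, every compact operator is a product of two compact operators. We also recall that $I-UV$ is invertible if and only if $I-VU$ is, and that in this case
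\begin{equation}\label{eq:UV}
(I-UV)^{-1}=I+U(I-VU)^{-1}V.
\end{equation}

\subsection{Persistence of eigenvalues}

The following argument is classical.

\begin{lemma}\label{lem:persist}
Let $F,\widetilde F$ be operator-valued functions, analytic near a closed disc $D$. Suppose that $F$ is invertible on $\partial D$ with $\|F^{-1}\|\le M$ there, and that $\|F-\widetilde F\|<1/(2M)$ on $D$. If $F$ fails to be invertible somewhere in $D$, then so does $\widetilde F$.
\end{lemma}
\begin{proof}
Otherwise $\widetilde F^{-1}$ is analytic near $D$. Its norm is at most $2M$ on $\partial D$, hence on $D$ by the maximum principle. Then $\|\widetilde F^{-1}(F-\widetilde F)\|<1$, and $F$ is invertible throughout $D$.
\end{proof}

A compact operator has countable spectrum, so every point is the centre of arbitrarily small circles that miss the spectrum. Lemma~\ref{lem:persist} and the upper semicontinuity of the spectrum thus give a well-known fact: \emph{if compact operators converge in norm, their spectra converge in the Hausdorff distance.}

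\subsection{Periodic repetition of an operator}

For a bounded operator $X$, put $\av X=\int_0^1(X\one)(x)\,dx$. Divide $[0,1]$ into $q$ equal intervals, transport $X$ to each of them by the increasing affine change of variable, and call $X^{[q]}$ the direct sum of the $q$ copies. The map $X\mapsto X^{[q]}$ is linear and preserves products, norms and the identity.

\begin{lemma}\label{lem:hom}
If $A_1,A_2$ are compact, then $\|A_2X^{[q]}A_1-\av XA_2A_1\|\to0$ as $q\to\infty$, uniformly for $X$ in bounded sets.
\end{lemma}
\begin{proof}
Let $E_q$ be the orthogonal projection onto the functions that are constant on each of the $q$ intervals. The operator $Z=X^{[q]}-\av XI$ satisfies $E_qZE_q=0$ and $\|Z\|\le2\|X\|$. Hence
\[
\|A_2ZA_1\|\le2\|X\|\bigl(\|A_2(I-E_q)\|\,\|A_1\|+\|A_2\|\,\|(I-E_q)A_1\|\bigr).
\]
The bracket tends to zero because $E_q\to I$ strongly and $A_1,A_2^*$ are compact.
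\end{proof}

\subsection{The region $\Omega$}

By a \emph{sector} we mean a set $C_{a,b}=\{ye^{\ii t}:y\ge0,\ -b\le t\le a\}$ with $a,b\in(0,\pi/2)$. To a sector $C=C_{a,b}$ we associate
\[
V_C=\{v\in\mathbb C:\ 1-ve^{-z}\in C\ \text{ for all }z\in C\}.
\]
This set is closed and convex. It contains the disc $|v|\le\sin\min(a,b)$, since $|e^{-z}|\le1$ on $C$. It is also bounded: given $v\in V_C$, we can choose $z=y(\cot a+\ii)$ with $0\le y<2\pi$ so that $ve^{-z}\ge0$, and this gives $|v|\le e^{2\pi\cot a}$. Therefore the gauge
\[
N_C(u)=\inf\{y>0:\ u/y\in V_C\}
\]
is subadditive, positively homogeneous, and bounded above and below by positive multiples of $|u|$.

\begin{lemma}\label{lem:gauge}
For every sector $C$ and all $u,\zeta\in\mathbb C$,
\[
N_C(\zeta)\ge\Re\zeta,\qquad N_C(ue^\zeta)\le e^{N_C(\zeta)}N_C(u).
\]
\end{lemma}
\begin{proof}
We may assume $\zeta\ne0$. Since $\zeta/N_C(\zeta)\in V_C\subseteq1-C$, the number $z=N_C(\zeta)-\zeta$ lies in $C$. This proves the first inequality. From $C+C\subseteq C$ we get $e^{-z}V_C\subseteq V_C$, that is, $N_C(ue^{-z})\le N_C(u)$. This is the second inequality.
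\end{proof}

\begin{definition}
We set
\[
\Omega=\{0\}\cup\{\lambda\ne0:\ N_C(1/\lambda)\ge1\text{ for every sector }C\},\qquad
\rho_*=\max_{\lambda\in\Omega}|1-\lambda|.
\]
\end{definition}

The set $\Omega$ is closed. It lies in the closed unit disc, because $N_{C_{a,a}}(u)\le|u|/\sin a$. The following description is proved in Appendix~\ref{app:region}.

\begin{proposition}\label{prop:region}
We have $\Omega=\{-ye^{\ii\omega}:|\omega|\le\pi,\ 0\le y\le r(|\omega|)\}$. Here $r(0)=e^{-2}$, $r(\pi)=1$ and, for $0<\omega<\pi$,
\begin{equation}\label{eq:r}
r(\omega)=\exp(-\cosh\xi-\gamma\cot\gamma),
\end{equation}
where $\gamma\in(0,\pi)$ and $\xi\in\mathbb R$ are the unique solutions of
\begin{equation}\label{eq:gx}
\gamma^2-\sin^2\gamma=\omega^2,\qquad
\xi+\sinh\xi=\omega\cot\gamma-\log\frac{\gamma+\omega}{\sin\gamma}.
\end{equation}
Moreover, $\Omega$ contains the discs $|\lambda|\le e^{-2}$ and $|\lambda-\frac12|\le\frac12$.
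\end{proposition}

In particular $\rho_*\ge1+e^{-2}>1.135$. Numerical maximization of $|1+r(\omega)e^{\ii\omega}|$ gives $\rho_*\approx1.1741$, reached near $\lambda=-0.16\pm0.17\,\ii$. For instance, $\gamma=1.25$ gives $\omega\approx0.81359$, $r\approx0.23522$ and $|1+re^{\ii\omega}|\approx1.17408$. These decimal values play no role in the proofs.

\section{The ALIF method}\label{sec:ALIF}

\subsection{Terminology}

A \emph{filter} is an even, nonnegative, bounded, measurable function $k$ on $\mathbb R$, supported in $[-1,1]$, with integral $1$. We call it \emph{admissible} if it is continuous and its Fourier transform is nonnegative. The triangle $(1-|y|)_+$ and the other double convolutions used in IF are admissible. For a function $\psi$ on $\mathbb R$ and $h>0$ we write $\psi_h(y)=\psi(y/h)/h$.

A \emph{length function} is a continuous function $\ell:[0,1]\to(0,\infty)$. As in \cite{BC}, signals are extended by zero outside $[0,1]$, and we do not prescribe how $\ell$ is obtained from the signal. The moving average is the Hilbert--Schmidt operator
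\begin{equation}\label{eq:K}
(\K_\ell g)(x)=\int_0^1k_{\ell(x)}(x-y)g(y)\,dy,
\end{equation}
and the inner loop of ALIF is $g_{m+1}=(I-\K_\ell)g_m$.

\subsection{The Discrete ALIF method}

On the grid $x_i=i/(n-1)$ the rectangle rule turns the inner loop into $\mathbf g_{m+1}=(I-K_n)\mathbf g_m$, where
\begin{equation}\label{eq:Kn}
K_n=\bigl[k_{L(x_i)}(i-j)\bigr]_{i,j=0}^{n-1}
\end{equation}
and $L=(n-1)\ell$ is the length in grid units. The associated symbol is $\kappa(x,\theta)=\sum_{j\in\mathbb Z}k_{L(x)}(j)e^{\ii j\theta}$. If $\rho(I-K_n)>1$, the iterates are unbounded for almost every initial vector. Conjecture~2$'$ of \cite{BC}, which is disproved there, asserts that the inner loop converges if $0\le\kappa\le2$ and either $L$ is a step function or $k$ and $L$ are continuous.

\begin{lemma}\label{lem:disc}
Let $k$ be a Riemann-integrable filter, $\ell$ a length function and $L=(n-1)\ell$. Then $\Lambda(K_n)\to\Lambda(\K_\ell)$ in the Hausdorff distance. If $k$ is admissible, then $0\le\kappa\le2$ for all large $n$.
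\end{lemma}
\begin{proof}
Consider the integral operator whose kernel equals $n(K_n)_{ij}$ on $[\frac in,\frac{i+1}n)\times[\frac jn,\frac{j+1}n)$. Its spectrum is $\Lambda(K_n)\cup\{0\}$. These kernels are uniformly bounded, and they converge a.e.\ to the kernel of $\K_\ell$ because $k$ is continuous a.e. So the operators converge in the Hilbert--Schmidt norm, and their spectra converge. The additional point $0$ is harmless: since $\sum_i|\lambda_i(K_n)|^2\le\sum_{i,j}(K_n)_{ij}^2=O(1)$, its distance from $\Lambda(K_n)$ tends to zero.

An admissible filter is a positive definite function. Its samples form a positive definite sequence, so $\kappa\ge0$. Finally $\kappa(x,\theta)\le\kappa(x,0)$, which is a Riemann sum for $\int k=1$ with mesh $1/L(x)$.
\end{proof}

\subsection{Main result}

For a filter $k$, let $\Sigma(k)$ be the closure of the union of the spectra $\Lambda(\K_\ell)$ over all length functions $\ell$.

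\begin{theorem}\label{thm:main}
The intersection of the sets $\Sigma(k)$ over all filters is $\Omega$. Moreover, for every polynomial $P$,
\[
\inf_k\ \sup_\ell\ \rho(P(\K_\ell))=\max_{\lambda\in\Omega}|P(\lambda)|.
\]
Both statements remain true if $k$ ranges only over the admissible filters, or over the $C^\infty$ admissible filters. In particular, with $L=(n-1)\ell$,
\[
\inf_{k\ \mathrm{admissible}}\ \sup_\ell\ \lim_{n\to\infty}\rho(I-K_n)=\rho_*.
\]
\end{theorem}

The proof is completed at the end of Section~\ref{sec:upper}. We first record what the theorem means for the algorithm.

\begin{corollary}\label{cor}
Let $k$ be any admissible filter, and put $L=(n-1)\ell$.
\begin{enumerate}
\item For every $\rho_0<\rho_*$ there is a length function $\ell$ such that, for all large $n$, the hypotheses of Conjecture~2$'$ of \cite{BC} hold and $\rho(I-K_n)>\rho_0$.
\item For every nonconstant polynomial $P$ with $P(0)=1$ there is a length function $\ell$ such that $\rho(P(K_n))>1$ for all large $n$.
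\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:main} with Lemma~\ref{lem:disc}. For the second claim, note that $0$ is an interior point of $\Omega$, so $\max_\Omega|P|>1$ by the maximum principle.
\end{proof}

The condition $P(0)=1$ says that the step $\mathbf g\mapsto P(K_n)\mathbf g$ preserves signals with zero moving average. Thus neither damping, $I-\tau K_n$, nor filtering twice, $I-K_n^2$, can replace the use of the transpose in \cite{BC2}.

\begin{remark}
Here $\ell$ is fixed and the grid is refined, so each large $n$ gives a counterexample with its own $L$. The distribution results of \cite{BC,CGS} concern a different limit, in which $L$ is fixed, and they are not affected.
\end{remark}

\section{The lower bound}\label{sec:lower}

We build the length function from small scales to large ones. Suppose that the length has been chosen on part of an interval, and repeat this pattern many times. To a much longer filter, the points where no length has yet been chosen then respond like a single complex number. The possible responses form a convex set, and using the longer filter on some of those points moves the responses along logarithmic spirals. For $\lambda$ inside $\Omega$, no sector can confine this process. We can therefore reach the response that makes $\lambda$ an eigenvalue in the limit.

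\begin{theorem}\label{thm:lower}
Let $k$ be any filter, $\lambda\in\Omega$, $\ve>0$, $\ell_0>0$, and let $J\subset(0,1)$ be a nonempty open interval. There is a $C^\infty$ length function $\ell\le\ell_0$, equal to $\ell_0$ outside $J$, such that $\K_\ell$ has an eigenvalue at distance less than $\ve$ from $\lambda$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:region}, the real points of $\Omega$ lie in two discs contained in $\Omega$. Hence the points $-ye^{\ii\omega}$ with $0<|\omega|<\pi$ and $0<y<r(|\omega|)$ are dense in $\Omega$, and we may assume that $\lambda$ is one of them. Then $\mu=1/\lambda$ satisfies
\begin{equation}\label{eq:mu}
\mu\notin\mathbb R,\qquad|\mu|>1,\qquad\mu\notin V_C\ \text{ for every sector }C.
\end{equation}
During the construction we allow in \eqref{eq:K} step functions $\ell$ with finitely many pieces and values in $(0,\infty]$, setting $k_\infty=0$. Finite sets of points are ignored. We write $T_h$ for the operator \eqref{eq:K} with constant length $h$. It is compact and self-adjoint, $\|T_h\|\le1$, and $T_h\to I$ strongly as $h\to0$.

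\medskip\noindent\emph{Step 1: cells.}
A \emph{cell} is a pair $(\ell,S)$, where $\ell$ is such a step function and
\begin{itemize}
\item[(a)] $[x-\ell(x),x+\ell(x)]\subseteq[0,1]$ whenever $\ell(x)<\infty$;
\item[(b)] $S$ is a finite union of intervals on which $\ell=\infty$;
\item[(c)] $\lambda\notin\Lambda(\K_\ell)$.
\end{itemize}
Its \emph{response} is the number $\av{(\lambda I-\K_\ell)^{-1}\Pi_S}$. Let $\A$ be the set of all responses. Taking $\ell\equiv\infty$ and $S=\emptyset$ or $S=[0,1]$, we see that $0,\mu\in\A$.

The \emph{copy} of $(\ell,S)$ on an interval $[y,y+\tau]$ has length $\tau\ell((x-y)/\tau)$ and marked set $y+\tau S$. Suppose that $[0,1]$ is tiled by finitely many copies of cells. By (a), the resulting operator is the direct sum of the transported operators. So we obtain a cell, whose response is the average of the individual responses, weighted by the sizes of the tiles. In particular, $\A$ is convex.

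\medskip\noindent\emph{Step 2: adding a larger scale.}
We claim that
\begin{equation}\label{eq:feedback}
\frac{(1-\tau)v}{1-\tau v'}\in\overline\A\qquad\text{if }v,v'\in\A,\quad0<\tau<1,\quad\tau|v'|<1.
\end{equation}
Place a cell with response $v$ on $[0,1-\tau]$ and a cell with response $v'$ on $[1-\tau,1]$. Let $H$ be the resulting operator, and let $S,S'$ be the two marked sets. The operators
\[
X=(\lambda I-H)^{-1}\Pi_S,\qquad Y=(\lambda I-H)^{-1}\Pi_{S'}
\]
satisfy $\av X=(1-\tau)v$ and $\av Y=\tau v'$.

Fix $h\in(0,\frac12)$. Repeat this configuration $q$ times, and assign the length $h$ to those points of the copies of $S'$ that lie in $[h,1-h]$. Take the union of the copies of $S$ as the new marked set. Conditions (a) and (b) hold. Write $A=\Pi_{[h,1-h]}T_h=A_1A_2$ with $A_1,A_2$ compact. The new operator is $\K=H^{[q]}+\Pi_{S'}^{[q]}A$, so that
\[
\lambda I-\K=(\lambda I-H)^{[q]}\,(I-Y^{[q]}A_1A_2).
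\]
By Lemma~\ref{lem:hom}, $I-A_2Y^{[q]}A_1$ converges in norm to $I-\tau v'A_2A_1$. The limit is invertible, because $\|\tau v'A_1A_2\|<1$. Hence (c) holds for large $q$, and by \eqref{eq:UV} the response of the new cell is
\[
\av X+\bigl\langle Y^{[q]}A_1\,(I-A_2Y^{[q]}A_1)^{-1}A_2X^{[q]}\bigr\rangle .
\]
The value of $\av{\,\cdot\,}$ does not change if we multiply its argument on both sides by the projection onto the constants, which is compact. Lemma~\ref{lem:hom} therefore applies to all three factors that depend on $q$. Using \eqref{eq:UV} again, we find that the response tends to
\[
(1-\tau)v\,\av{(I-\tau v'A)^{-1}}\qquad\text{as }q\to\infty.
\]
Now let $h\to0$. Since $\|A\|\le1$ and $A\to I$ strongly, the Neumann series gives \eqref{eq:feedback}.

\medskip\noindent\emph{Step 3: the responses fill a disc.}
By \eqref{eq:feedback}, the set $\overline\A$ is invariant under multiplication by $(1-\tau)/(1-\tau v')$, for $v'\in\A$ and small $\tau$. Take $\tau=y/m$, multiply $m$ times and let $m\to\infty$. We obtain invariance under $e^{-y(1-v')}$ for all $y\ge0$. Let $C$ be the closure of the convex cone $\{y(1-v'):y\ge0,\ v'\in\A\}$. Then $1,1-\mu\in C$, and
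\begin{equation}\label{eq:inv}
\mu e^{-z}\in\overline\A,\qquad1-\mu e^{-z}\in C\qquad\text{for all }z\in C.
\end{equation}
Along the half-line $z=y(1-\mu)$ the number $\mu e^{-z}$ takes every argument, since $\mu\notin\mathbb R$. So $C$ has points both above and below the real axis.

If $C$ contained no nonzero purely imaginary number, these properties would make it a sector. Then \eqref{eq:inv} would give $\mu\in V_C$, contrary to \eqref{eq:mu}. Hence $C$ contains an imaginary half-line, and by \eqref{eq:inv} the set $\overline\A$ contains the circle $|v|=|\mu|$. A convex subset of the plane has the same interior as its closure, so
\begin{equation}\label{eq:disc}
\{v:|v|<|\mu|\}\subseteq\A.
\end{equation}

\medskip\noindent\emph{Step 4: producing an eigenvalue.}
The largest eigenvalue $\beta$ of $T_h$ is at least $\av{T_h}$, which tends to $1$ as $h\to0$. Fix $h\le1$ such that $\beta>|\lambda|$, and write $T_h=A_1A_2$ with compact factors. By \eqref{eq:disc} there is a cell, with operator $H$ and marked set $S$, whose response is exactly $1/\beta$. Put $X(z)=(zI-H)^{-1}\Pi_S$.

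The function $\av{X(z)}$ is analytic on the connected set $\mathbb C\setminus\Lambda(H)$. It equals $1/\beta$ at $\lambda$ and vanishes at infinity, so it is not constant. Since $\beta$ is an isolated point of $\Lambda(T_h)$, the operator
\[
F(z)=I-\av{X(z)}A_2A_1
\]
is not invertible at $\lambda$, but it is invertible in a punctured neighbourhood of $\lambda$. Let $D$ be a sufficiently small closed disc centred at $\lambda$, of radius less than $\ve/2$ and disjoint from $\mathbb R\cup\Lambda(H)$. By Lemma~\ref{lem:hom}, $I-A_2X(z)^{[q]}A_1\to F(z)$ uniformly on $D$. By Lemma~\ref{lem:persist}, for large $q$ this operator fails to be invertible at some $\lambda'\in D$. As in Step~2, this means that $\lambda'$ is in the spectrum of
\[
\K_{\ell^*}=H^{[q]}+\Pi_S^{[q]}T_h .
\]
Here $\ell^*$ is obtained by repeating the cell $q$ times and assigning the length $h$ to all copies of $S$. Its finite values are at most $1$.

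\medskip\noindent\emph{Step 5: localization and smoothing.}
Let $J_\tau\subset J$ be a closed interval of small size $\tau<\ell_0$. Define $\ell_\tau$ as the copy of $\ell^*$ on $J_\tau$ wherever that copy is finite, and as $\ell_0$ at all other points of $[0,1]$. With respect to the decomposition $L^2(J_\tau)\oplus L^2([0,1]\setminus J_\tau)$,
\[
\K_{\ell_\tau}=\begin{pmatrix}H_\tau&U_\tau\\0&Z_\tau\end{pmatrix}+\mathcal E_\tau .
\]
The first block row comes from the points where the copy is finite. Thus $H_\tau$ is unitarily equivalent to $\K_{\ell^*}$, and $\|U_\tau\|$ is at most the number of finite values of $\ell^*$. The block $Z_\tau$ is a compression of $T_{\ell_0}$, so it is self-adjoint. The kernel of $\mathcal E_\tau$ is bounded by $\|k\|_\infty/\ell_0$ and vanishes outside a set of area at most $2\tau$, so $\|\mathcal E_\tau\|\to0$ as $\tau\to0$.

Take a circle of radius less than $\ve/2$ around $\lambda'$ that misses $\mathbb R\cup\Lambda(\K_{\ell^*})$. On this circle the resolvent of the triangular operator is bounded independently of $\tau$. By Lemma~\ref{lem:persist}, for small $\tau$ the operator $\K_{\ell_\tau}$ has a nonreal eigenvalue at distance less than $\ve$ from $\lambda$.

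Finally, we smooth the jumps of $\ell_\tau$ on a subset of $J$ of small measure, keeping the values between $\min\ell_\tau$ and $\ell_0$. This changes the operator by an arbitrarily small amount in the Hilbert--Schmidt norm, so the eigenvalue persists.
\end{proof}

\section{The upper bound}\label{sec:upper}

The preceding construction used nothing about $k$ beyond the fact that its dilations approximate the identity. A particular filter may have further unstable eigenvalues, caused by its shape. To suppress these we spread the mass of the filter evenly over many scales. Given a filter $\phi$ that is Lipschitz on $\mathbb R$, and $R\ge1$, put
\begin{equation}\label{eq:kR}
k^{(R)}(y)=\frac1R\int_{e^{-R}}^1\phi_s(y)\,\frac{ds}s .
\end{equation}
This is a continuous filter. It is admissible if $\phi$ is, and it is $C^\infty$ if $\phi$ is. For the triangle $\phi(y)=(1-|y|)_+$ one finds $k^{(R)}(y)=(1-|y|)^2/(2R|y|)$ when $e^{-R}\le|y|\le1$.

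We switch on the scales one after another and follow the resolvent. Each row has total weight $1$ to distribute over the scales. Lemma~\ref{lem:gauge} shows that the growth of the resolvent at a given scale is paid for by the weight used at that scale, up to errors whose sum over all scales is $O(1/R)$.

\begin{theorem}\label{thm:upper}
Let $\phi$ be a Lipschitz filter and $\ve>0$. There are constants $R_0,s_0\ge1$, depending only on $\phi$ and $\ve$, with the following property. If $R\ge R_0$, $n\ge2$ and $L:[0,1]\to[s_0e^R,\infty)$ is any function, then every eigenvalue of the matrix \eqref{eq:Kn} with filter $k^{(R)}$ is at distance less than $\ve$ from $\Omega$.
\end{theorem}

Some lower bound on $L$ is necessary, since for a constant $L<1$ we have $K_n=(k(0)/L)I$.

\begin{proof}
The set $\{1/\lambda:\dist(\lambda,\Omega)\ge\ve\}\cup\{0\}$ is compact. By the definition of $\Omega$, it is covered by the open sets $\{\mu:N_C(\mu)<(1+\delta)^{-5}\}$, where $C$ is a sector and $0<\delta<1$. Finitely many of them suffice. We may therefore fix $N=N_C$ and $\delta$, and look for $R_0,s_0$ such that $\lambda I-K_n$ is invertible whenever
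\begin{equation}\label{eq:slack}
N(\mu)<(1+\delta)^{-5},\qquad\mu=1/\lambda.
\end{equation}
The letter $c$ denotes constants that depend only on $\phi,N,\delta$. Matrix indices range over $\{0,\dots,n-1\}$.

Put $\chi(y)=\phi(y)+\delta(1+|y|)^{-3}$, so that $\int\chi=1+\delta$. Choose $s_0\ge1$ and $\eta\in(0,1)$ such that
\begin{equation}\label{eq:choices}
\sum_{j\in\mathbb Z}\chi_s(j)\le(1+\delta)^2\quad(s\ge s_0),\qquad
N(\zeta u)\le\delta N(u)\quad(|\zeta|\le\eta,\ u\in\mathbb C).
\end{equation}

\medskip\noindent\emph{Step 1: the evolution of the resolvent.}
Let $d_s(i)=1/(Rs)$ if $e^{-R}L(x_i)\le s\le L(x_i)$, and $d_s(i)=0$ otherwise. With $D_s=\diag(d_s)$ and $\Phi_s=[\phi_s(i-j)]_{i,j}$, we have
\[
K_n^T=\int_{s_0}^\infty\Phi_sD_s\,ds,\qquad\int_{s_0}^\infty d_s(i)\,ds=1.
\]
As long as the inverses exist, define
\[
G_s=\Bigl(\lambda I-\int_{s_0}^s\Phi_\tau D_\tau\,d\tau\Bigr)^{-1},\qquad
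w_s=G_s\one,\qquad W_s=\diag(w_s),\qquad Q_s=W_s^{-1}G_s,
\]
and put $B_s=Q_s\Phi_sD_sW_s$. Initially $w_{s_0}=\mu\one$ and $Q_{s_0}=I$. All the functions differentiated below are locally Lipschitz in $s$, and derivatives are taken almost everywhere. From $G_s'=G_s\Phi_sD_sG_s=W_sB_sQ_s$ and $Q_s\one=\one$ we obtain
\begin{equation}\label{eq:flow}
w_s'(i)=w_s(i)\,(B_s\one)(i),\qquad Q_s'=B_sQ_s-\diag(B_s\one)\,Q_s.
\end{equation}
We introduce the nonnegative quantities
\[
\nu_s(i)=\Bigl(\delta+\int_s^\infty d_\tau(i)\,d\tau\Bigr)N(w_s(i)),\qquad
\alpha_s(i)=d_s(i)N(w_s(i))\le\frac{\nu_s(i)}{\delta Rs}.
\]
Call $t\ge s_0$ \emph{regular} if, for all $s\in[s_0,t]$, the matrices $G_s$ and $W_s^{-1}$ exist and
\begin{align}
\sum_j\chi_s(i-j)\nu_s(j)&\le(1+\delta)^{-1}&&\text{for all }i,\label{eq:H1}\\
|(Q_s\Phi_s)_{ij}-\phi_s(i-j)|&\le\eta\,\chi_s(i-j)&&\text{for all }i,j.\label{eq:H2}
\end{align}
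By \eqref{eq:slack} and \eqref{eq:choices}, the number $s_0$ is regular.

Let $t$ be regular and $s\in[s_0,t]$. From \eqref{eq:H2}, \eqref{eq:choices}, the bounds $0\le\phi\le\chi$ and the subadditivity of $N$, we get
\begin{equation}\label{eq:B}
N\bigl((B_s\one)(i)\bigr)\le(1+\delta)\sum_j\chi_s(i-j)\alpha_s(j),\qquad
|(B_s)_{ij}|\le\frac c{Rs}\,\chi_s(i-j)\nu_s(j).
\end{equation}
By \eqref{eq:H1} and Lemma~\ref{lem:kernel} in the appendix, for $\psi\in\{\phi,\chi\}$ and all indices $i,p$,
\begin{equation}\label{eq:comm}
\sum_j\chi_s(i-j)\nu_s(j)\,|\psi_t(j-p)-\psi_t(i-p)|\le c\,\frac st\,\chi_t(i-p).
\end{equation}
In the next two steps we show that, if $R$ is large, both \eqref{eq:H1} and \eqref{eq:H2} are strict at $s=t$.

\medskip\noindent\emph{Step 2: improving \eqref{eq:H1}.}
By \eqref{eq:flow}, $w_{s+h}(j)=w_s(j)\exp\int_s^{s+h}(B_\tau\one)(j)\,d\tau$. Lemma~\ref{lem:gauge} then gives
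\[
\frac d{ds}N(w_s(j))\le N(w_s(j))\,N\bigl((B_s\one)(j)\bigr).
\]
Together with \eqref{eq:B}, this yields
\[
\nu_s'(j)\le-\alpha_s(j)+(1+\delta)\nu_s(j)\sum_i\chi_s(i-j)\alpha_s(i).
\]
Fix an index $p$ and put $M(s)=\sum_j\chi_t(j-p)\nu_s(j)$. We exchange the sums, then use \eqref{eq:H1}, and then \eqref{eq:comm}:
\begin{align*}
M'(s)&\le\sum_i\alpha_s(i)\Bigl[-\chi_t(i-p)+(1+\delta)\sum_j\chi_s(i-j)\nu_s(j)\chi_t(j-p)\Bigr]\\
&\le(1+\delta)\sum_i\alpha_s(i)\sum_j\chi_s(i-j)\nu_s(j)\bigl[\chi_t(j-p)-\chi_t(i-p)\bigr]\\
&\le c\,\frac st\sum_i\alpha_s(i)\chi_t(i-p)\ \le\ \frac c{Rt}\,M(s).
\end{align*}
Since $M(s_0)\le(1+\delta)^3N(\mu)\le(1+\delta)^{-2}$, we conclude that $M(t)\le e^{c/R}(1+\delta)^{-2}$. This is less than $(1+\delta)^{-1}$ for large $R$.

\medskip\noindent\emph{Step 3: improving \eqref{eq:H2}.}
Fix $p$, let $f(i)=\phi_t(i-p)$ be the $p$th column of $\Phi_t$, and put
\[
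u_s=Q_sf,\qquad E(s)=\max_i\frac{|u_s(i)-f(i)|}{\chi_t(i-p)}.
\]
By \eqref{eq:flow}, $u_s'(i)=\sum_j(B_s)_{ij}(u_s(j)-u_s(i))$. Moreover,
\[
|u_s(j)-u_s(i)|\le|f(j)-f(i)|+E(s)\bigl(2\chi_t(i-p)+|\chi_t(j-p)-\chi_t(i-p)|\bigr).
\]
Hence \eqref{eq:B}, \eqref{eq:H1} and \eqref{eq:comm} give
\[
|u_s'(i)|\le\frac c{Rs}\Bigl(\frac st+E(s)\Bigr)\chi_t(i-p).
\]
Let $E_*=\max_{s_0\le s\le t}tE(s)/s$, which is finite. Integrating from $u_{s_0}=f$, we obtain $E(s)\le\frac cR(1+E_*)\frac st$, and so $E_*\le\frac cR(1+E_*)$. For large $R$ it follows that $E(t)\le E_*\le2c/R<\eta$.

\medskip\noindent\emph{Step 4: continuation.}
Choose $R_0$ so that Steps 2 and 3 apply. It depends only on $\phi,N,\delta$. Suppose that the supremum $t_*$ of the regular numbers is finite. By \eqref{eq:B} and \eqref{eq:H1}, $\sum_j|(B_s)_{ij}|\le c/(Rs)$ for every regular $s$. So \eqref{eq:flow} and Gronwall's inequality show that $W_s$, $W_s^{-1}$ and $Q_s$ stay bounded as $s\uparrow t_*$, and so does $G_s=W_sQ_s$. Thus $G_{t_*}$ and $W_{t_*}^{-1}$ exist, and $t_*$ is regular by continuity.

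By Steps 2 and 3, the finitely many inequalities \eqref{eq:H1} and \eqref{eq:H2} are strict at $t_*$. Slightly larger numbers are then regular too, which is a contradiction. Hence $G_s$ exists for all $s\ge s_0$. For $s\ge\max_iL(x_i)$ it is the inverse of $\lambda I-K_n^T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:lower} gives $\Omega\subseteq\Sigma(k)$ for every filter. For the converse, let $\phi$ be the convolution with itself of a $C^\infty$ filter supported in $[-\frac12,\frac12]$. Given $\ve>0$, take $R=R_0$ from Theorem~\ref{thm:upper}. The filter $k^{(R)}$ is $C^\infty$ and admissible. For each length function $\ell$ we have $(n-1)\ell\ge s_0e^R$ when $n$ is large. By Theorem~\ref{thm:upper} and Lemma~\ref{lem:disc},
\[
\Omega\subseteq\Sigma(k^{(R)})\subseteq\{\lambda:\dist(\lambda,\Omega)\le\ve\}.
\]
Since $\ve$ is arbitrary, the intersection of the sets $\Sigma(k)$ is $\Omega$. The spectral mapping theorem gives $\sup_\ell\rho(P(\K_\ell))=\sup_{\Sigma(k)}|P|$, which proves the formula for $P$. The last statement follows from the case $P(z)=1-z$ and Lemma~\ref{lem:disc}.
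\end{proof}

\section{Conclusions}

The divergence found in \cite{BC} does not depend on a special filter or on a coarse grid. It occurs for every admissible filter, on all sufficiently fine grids, and it can be produced by changing a constant length smoothly on an arbitrarily short interval. When all continuous length functions are allowed, filter design can bring the worst amplification factor arbitrarily close to $\rho_*\approx1.1741$, and never below it. A convergence theorem for the ALIF inner loop that covers all signals and all fine grids must therefore restrict the length function.

We do not know whether the infimum in Theorem~\ref{thm:main} is attained, that is, whether some single filter is optimal. It would also be of interest to determine $\Sigma(k)$ for the triangular filter.

\appendix
\section{Appendix: Technical results}\label{sec:app}

\subsection{The boundary of $\Omega$}\label{app:region}

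\begin{proof}[Proof of Proposition~\ref{prop:region}]
By Lemma~\ref{lem:gauge}, $\Omega$ contains every $\lambda$ with $\Re(1/\lambda)\ge1$, and hence the disc $|\lambda-\frac12|\le\frac12$. Since $\Omega$ lies in the closed unit disc, this gives $r(\pi)=1$. Complex conjugation exchanges $C_{a,b}$ and $C_{b,a}$, so $\Omega$ is symmetric about the real axis.

Fix $\omega\in[0,\pi)$ and put $g(a,b)=-\log N_{C_{a,b}}(-e^{\ii\omega})$. For $y>0$, we have $-ye^{-\ii\omega}\in\Omega$ if and only if $y\le e^{-\sup g}$. So we have to compute $\sup g$ over $(0,\pi/2)^2$.

\medskip\noindent\emph{A formula for $g$.}
Write $C=C_{a,b}$ and $\gamma=a+b$. For $y\ge0$, the point $1+ye^{\ii t}$ lies in $C$ if and only if $y\,h(t)\le1$, where $h$ is the continuous $2\pi$-periodic function
\[
h(t)=\begin{cases}0,&-b\le t\le a,\\ \sin(t-a)/\sin a,&a\le t\le\pi,\\ -\sin(t+b)/\sin b,&\pi\le t\le2\pi-b.\end{cases}
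\]
Among the points $z\in C$ with $\omega-\Im z=t$, the largest value of $|e^{-z}|$ is
\[
m(t)=\begin{cases}e^{-(t-\omega)\cot b},&t\ge\omega,\\ e^{-(\omega-t)\cot a},&t\le\omega.\end{cases}
\]
The definition of $V_C$ therefore gives $e^{-g}=\max_{t\in\mathbb R}m(t)h(t)$.

The derivative of $\log h$ decreases from $+\infty$ to $-\cot a$ on $(a,\pi)$, and from $\cot b$ to $-\infty$ on $(\pi,2\pi-b)$. Modulo $2\pi$, it exceeds $\cot b$ exactly on $(a,\gamma)$, and it is less than $-\cot a$ exactly on $(-\gamma,-b)$. So, as $t$ moves to the right of $\omega$, the product $mh$ increases only on translates of $(a,\gamma)$. As $t$ moves to the left of $\omega$, it increases only on translates of $(-\gamma,-b)$. Moving $2\pi$ further away from $\omega$ never increases it.

Define $F_1$ and $F_2$ as the values of $-\log(mh)$ at $\max(\gamma,\omega)$ and at $-\gamma$, respectively:
\[
F_1=\begin{cases}\log\dfrac{\sin a}{\sin b}+(\gamma-\omega)\cot b,&\gamma\ge\omega,\\[3mm]
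\log\dfrac{\sin a}{\sin(\omega-a)},&\gamma\le\omega,\end{cases}
\qquad
F_2=\log\frac{\sin b}{\sin a}+(\gamma+\omega)\cot a.
\]
The preceding discussion shows that
\begin{equation}\label{eq:gtilde}
g\le\widetilde g:=\min(F_1,F_2),\qquad\text{with equality if }\gamma\ge\omega.
\end{equation}
Comparing with the values of $mh$ at $\omega$, $\pi$ and $-\pi$, it also shows that
\begin{equation}\label{eq:edges}
e^{-F_1}\ge h(\omega),\qquad F_1\le(\pi-\omega)\cot b,\qquad F_2\le(\pi+\omega)\cot a.
\end{equation}
If $\gamma\ge\omega$, then
\[
F_1\tan b+F_2\tan a=2(a+b)-(\tan a-\tan b)\log\frac{\sin a}{\sin b}<2(\tan a+\tan b),
\]
and consequently $g<2$. For $\omega=0$ this holds for all $a,b$, while $g(a,a)=2a\cot a\to2$ as $a\to0$. Hence $r(0)=e^{-2}$.

\medskip\noindent\emph{The maximum for $0<\omega<\pi$.}
If $2a>\omega$, then $\widetilde g(a,a)=(2a-\omega)\cot a>0$. On the other hand, $\limsup\widetilde g\le0$ at every boundary point of the square. Indeed, \eqref{eq:edges} covers the cases $a\to0$, $b\to\pi/2$ and $a\to\pi/2$, and $F_2\to-\infty$ if $b\to0$ while $a$ stays away from $0$. So $\widetilde g$ attains its maximum at an interior point.

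The functions $F_1,F_2$ are $C^1$. We have
\[
\nabla F_2=\Bigl(-\frac{\gamma+\omega}{\sin^2a},\ \cot a+\cot b\Bigr),\qquad
\nabla F_1=\begin{cases}\Bigl(\cot a+\cot b,\ -\dfrac{\gamma-\omega}{\sin^2b}\Bigr),&\gamma\ge\omega,\\[3mm]
\bigl(\cot a+\cot(\omega-a),\ 0\bigr),&\gamma\le\omega.\end{cases}
\]
In particular $\partial_aF_1>0$ and $\partial_bF_2>0$. At the maximum of $\widetilde g$ we must therefore have $F_1=F_2$, and the two gradients must be linearly dependent. They are independent if $\gamma\le\omega$, so $\gamma>\omega$ at the maximum. By \eqref{eq:gtilde}, $\sup g=\max\widetilde g<2$. This completes the proof that $\Omega$ contains the disc $|\lambda|\le e^{-2}$.

For $\gamma>\omega$ the determinant of the two gradients is $(\sin^2\gamma-\gamma^2+\omega^2)/(\sin a\sin b)^2$. Its vanishing is the first equation in \eqref{eq:gx}. That equation has a unique solution, because $\gamma^2-\sin^2\gamma$ increases from $0$ to $\pi^2$ on $[0,\pi]$. It also allows us to define real numbers $u$ and $\xi$ by
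\[
e^{\pm u}=\frac{\gamma\pm\omega}{\sin\gamma},\qquad\frac{\sin a}{\sin b}=e^{u+\xi}.
\]
Since $\sin\gamma\cot b=\cos\gamma+e^{u+\xi}$ and $\sin\gamma\cot a=\cos\gamma+e^{-u-\xi}$, we find
\[
F_1=u+\xi+e^\xi+e^{-u}\cos\gamma,\qquad F_2=-u-\xi+e^{-\xi}+e^u\cos\gamma.
\]
The equality $F_1=F_2$ is the second equation in \eqref{eq:gx}, which determines $\xi$ uniquely. The common value is $\frac12(F_1+F_2)=\cosh\xi+\gamma\cot\gamma$, and \eqref{eq:r} follows.
\end{proof}

\subsection{A kernel estimate}

\begin{lemma}\label{lem:kernel}
Let $\phi$ be a Lipschitz filter, $\delta>0$ and $\chi(y)=\phi(y)+\delta(1+|y|)^{-3}$. Let $1\le s\le t$, and let $\nu\ge0$ be a function on $\{0,\dots,n-1\}$ such that $\sum_j\chi_s(i-j)\nu(j)\le1$ for every index $i$. Then, for $\psi\in\{\phi,\chi\}$ and all indices $i,p$,
\[
\sum_j\chi_s(i-j)\nu(j)\,|\psi_t(j-p)-\psi_t(i-p)|\le c\,\frac st\,\chi_t(i-p),
\]
where $c$ depends only on $\phi$ and $\delta$.
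\end{lemma}
\begin{proof}
The function $\chi_t(y)$ is bounded above and below by positive multiples of $t^2/(t+|y|)^3$. Moreover $0\le\psi_t\le\chi_t$, and $|(\psi_t)'(y)|\le ct/(t+|y|)^3$ a.e.

Since $\chi_s\ge\delta/(8s)$ on $[-s,s]$, the hypothesis shows that every interval of size $s$ has $\nu$-mass at most $cs$. Hence every interval of size $h\ge s$ has $\nu$-mass at most $ch$. Summing over dyadic ranges of distances, we obtain
\begin{equation}\label{eq:moments}
\sum_j\chi_s(i-j)\,|i-j|\,\nu(j)\le cs,\qquad\sum_j\chi_t(j-p)\,\nu(j)\le c.
\end{equation}
Put $\Delta=t+|i-p|$. It suffices to bound the sum in the statement by $cst/\Delta^3$.

If $|j-i|\le\Delta/2$, then $t+|y-p|\ge\Delta/2$ for all $y$ between $i$ and $j$. So $|\psi_t(j-p)-\psi_t(i-p)|\le ct|i-j|/\Delta^3$. By the first bound in \eqref{eq:moments}, these indices contribute at most $cst/\Delta^3$.

If $|j-i|>\Delta/2$, we treat the two terms of the difference separately. Here $\chi_s(i-j)\le cs^2/\Delta^3$, so by the second bound in \eqref{eq:moments} the term $\psi_t(j-p)$ contributes at most $cs^2/\Delta^3$. By the first bound, the sum of $\chi_s(i-j)\nu(j)$ over these indices is at most $cs/\Delta$, so the term $\psi_t(i-p)$ contributes at most $cst^2/\Delta^4$. Since $s\le t\le\Delta$, both contributions are at most $cst/\Delta^3$.
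\end{proof}

\end{document}
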